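# Optimal Local Updates for Social Learning with Dependent Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Social learning with tempered likelihoods is known to match the error exponent of the centralized Bayesian posterior when the agents observe independent data. We drop independence and determine all the error exponents that local updates can achieve under geometric pooling. The result holds for any finite number of hypotheses, for discrete and continuous data, and for updates with unlimited memory. It implies that the pairwise Bayesian exponents are attainable if, and only if, every joint log-likelihood ratio is a sum of single-agent terms. With three or more hypotheses, two further effects appear. The optimal exponent can remain bounded while that of every proper subset of the hypotheses diverges, and memory can improve it by a factor that grows with the network size.**

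***Index Terms*—Social learning, dependent observations, error exponents, large deviations, distributed hypothesis testing.**

## I. Introduction and Related Work

A network of $N$ agents must identify a hypothesis from a finite set $\Theta$ of size $H\ge2$. At time $i$, agent $k$ observes $\boldsymbol\xi_{k,i}\in\mathbb R^{d_k}$. Under hypothesis $\theta$, the vectors $(\boldsymbol\xi_{1,i},\dots,\boldsymbol\xi_{N,i})$ are i.i.d. over time with joint law $P_\theta$. Their components may be dependent.

Each agent holds a probability vector $\boldsymbol\mu_{k,i}$ on $\Theta$, called its belief. It revises this vector using private data and then pools the result geometrically with its neighbors:

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)\,e^{\boldsymbol u_{k,i}(\theta)},\qquad 
\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}}.\tag{1}$$

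A *local update* is any choice of the $\boldsymbol u_{k,i}(\theta)$ as real measurable functions of $\boldsymbol\xi_{k,1},\dots,\boldsymbol\xi_{k,i}$. These functions may be designed offline from the joint models and the matrix $A=[a_{\ell k}]$, but at run time they read only the agent's own data. The update is *memoryless* if $\boldsymbol u_{k,i}$ depends on the data only through $\boldsymbol\xi_{k,i}$. Traditional social learning [2], [3] takes $\boldsymbol u_{k,i}$ to be the marginal log-likelihood of that sample.

Bordignon, Kayaalp, Matta, and Sayed [1] multiply the marginal log-likelihood by a constant $\gamma_k$, and call this the NB² strategy. Their main theorem assumes independent agents and log-likelihood ratios with everywhere finite moment generating functions. It shows that $\gamma_k\propto1/v_k$, where $v$ is the Perron eigenvector of $A$, gives the centralized exponent. They also report a choice of weights that is optimal for clusters of agents with identical data.

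Huang and Wang [4] obtained the weights $1/v_k$ as well, and bounded the remaining loss by a constant factor. The combination policy is optimized in [5]. The exact constant-factor loss is computed in [6] for traditional social learning in a Gaussian model, and in [7] for the best decentralized strategy with independent agents. For two Gaussian hypotheses with a common covariance, [8] handles correlation by splitting the log-likelihood ratio into local terms.

The closest results for general dependence concern zero-rate multiterminal testing [9]–[12]. For two terminals, two hypotheses, and positive mass functions, the optimal tradeoff is that of Han and Kobayashi [9]. Watanabe [12] attains it with a sum of per-sample local scores. In that problem a fusion center may process the messages arbitrarily, whereas (1) fixes the fusion rule and places no limit on the rate.

This work makes three contributions. First, Theorem 1 determines the achievable exponents for dependent data, with a converse that covers every local update. Second, Theorem 2 replaces the sufficient conditions of [1] for Bayesian optimality by a necessary and sufficient one, under a weaker moment assumption. Third, Proposition 1 shows that for $H\ge3$ the answer cannot be assembled from binary problems, and that per-sample scores can be far from optimal.

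The balanced families used below are a statistical analogue of the cancellation conditions for additive representations [13]. The rounding step in Lemma 1 borrows the idea of dithering [14].

## II. Assumptions

**Assumption 1 (Network and Initial Beliefs).** *The matrix $A$ is left stochastic and primitive. The initial beliefs are deterministic and positive.* □

The Perron eigenvector $v$, normalized to sum to one, is then positive, and

$$\sum_{n\ge1}\big|[A^n]_{\ell k}-v_\ell\big|<\infty\quad\text{for all }\ell,k.\tag{2}$$

**Assumption 2 (Joint Models).** *There are a probability measure $\lambda$, either a product across the agents or finitely supported, and an $\varepsilon\in(0,1]$, such that each $P_\theta$ has a density $L_\theta$ with respect to $\lambda$ satisfying*

$$\int\big(L_\theta^{1+\varepsilon}+L_\theta^{-\varepsilon}\big)\,d\lambda<\infty.\qquad\square$$

The setting of [1, Thm. 1] is included: take $\lambda$ to be one of the $P_\theta$, so that all powers of the densities are integrable. The assumption also covers all finite-alphabet models with a common support, including those with duplicated or overlapping observations. With $\lambda$ standard Gaussian, it covers all nonsingular Gaussian models.

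Let $D$ denote the Kullback-Leibler divergence. We will use the Donsker-Varadhan inequality $\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f$ [15]. Applied to $f=\varepsilon\log^+L_\theta$, it gives a constant $\kappa$ such that, for all $Q$ and $\theta$,

$$D(Q\|\lambda)\le\kappa\big(1+D(Q\|P_\theta)\big).\tag{3}$$

## III. Performance Analysis

For $\theta\ne\theta'$, let

$$p_{k,i}(\theta,\theta')\triangleq\mathbb P_\theta\big[\boldsymbol\mu_{k,i}(\theta')\ge\boldsymbol\mu_{k,i}(\theta)\big].$$

An array $E=(E_{\theta\theta'})$ of finite nonnegative numbers is *achievable* if some local update satisfies, at every agent $k$,

$$\liminf_{i\to\infty}-\frac1i\log p_{k,i}(\theta,\theta')\ge E_{\theta\theta'}\quad\text{for all }\theta\ne\theta'.\tag{4}$$

The error probability under $\theta$ studied in [1] lies between the maximum and the sum of $p_{k,i}(\theta,\theta')$ over $\theta'$. Its exponents therefore correspond to arrays that do not depend on $\theta'$.

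We write $Q_k$ for the $k$th marginal of a joint law $Q$.

**Definition 1 (Balanced Family).** *A finite nonempty list of triples $(\theta_j,\theta'_j,Q^j)_{j\in J}$, with $\theta_j\ne\theta'_j$ and repetitions allowed, is balanced if for each agent $k$ there is a permutation $\pi_k$ of $J$ such that*

$$(\theta'_j,\,Q^j_k)=(\theta_{\pi_kj},\,Q^{\pi_kj}_k)\quad\text{for all }j.$$

*The family is below $E$ if $D(Q^j\|P_{\theta_j})<E_{\theta_j\theta'_j}$ for all $j$.* □

Each triple asks the network to prefer $\theta_j$ to $\theta'_j$ when the data look like $Q^j$. In a balanced family these requests cancel at every agent. Indeed, for any real functions $\Phi_{k,\theta}$ of the $k$th marginal,

$$\sum_{j\in J}\sum_{k=1}^N\big[\Phi_{k,\theta_j}(Q^j_k)-\Phi_{k,\theta'_j}(Q^j_k)\big]=0.\tag{5}$$

**Theorem 1 (Achievable Exponents).** *Under Assumptions 1–2, an array $E$ is achievable if, and only if, no balanced family is below $E$. If such a family exists, every local update violates (4) at every agent. In particular, the best worst-case exponent is attained, does not depend on $A$, and equals*

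$$\mathscr E^\star=\inf_{\text{balanced families}}\ \max_{j\in J}D(Q^j\|P_{\theta_j}).\tag{6}$$

The proof reduces the problem to a finite linear system, for which we need some notation. Given a finite partition of each $\mathbb R^{d_k}$, let $\mathcal C$ be the set of product cells $c=c_1\times\dots\times c_N$ with $\lambda(c)>0$. When $\lambda$ is finitely supported, we always use partitions that separate the support points of each marginal $\lambda_k$. In both cases of Assumption 2 we then have

$$\lambda(\cdot|c)=\lambda_1(\cdot|c_1)\otimes\dots\otimes\lambda_N(\cdot|c_N).\tag{7}$$

Let $\Delta$ be the probability simplex on $\mathcal C$, and let $[Q]\in\Delta$ collect the cell probabilities of $Q\ll\lambda$. Let $M_k$ be the zero-one matrix that maps $q\in\Delta$ to its $k$th marginal. For $q\in\Delta$, put

$$\widetilde q=\sum_{c\in\mathcal C}q(c)\,\lambda(\cdot|c).$$

By (7), the $k$th marginal of $\widetilde q$ and the vector $M_kq$ determine each other.

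**Lemma 1 (Finite Alternative).** *For every $E$ and $\delta>0$, there are finite partitions for which at least one of the following holds.*

*(a) Some balanced family below $E$ has $Q^j=\widetilde{r^j}$ with rational vectors $r^j\in\Delta$.*

*(b) There are Lipschitz functions $\Phi_{k,\theta}:\Delta\to\mathbb R$, each depending on $q$ only through $M_kq$, such that*

$$D(Q\|P_\theta)\le E_{\theta\theta'}-\delta\ \Longrightarrow\ \sum_{k=1}^N\big[\Phi_{k,\theta}([Q])-\Phi_{k,\theta'}([Q])\big]\ge1.\tag{8}$$

*Proof: Step 1 (quantization).* Let $\bar E$ be the largest entry of $E$. We construct partitions and a linear map $T:\Delta\to\Delta$ such that $M_kTq$ depends only on $M_kq$, and

$$D\big(\widetilde{T[Q]}\,\big\|P_\theta\big)\le D(Q\|P_\theta)+\delta/2\quad\text{whenever }D(Q\|P_\theta)\le\bar E.\tag{9}$$

If $\lambda$ is finitely supported, the identity map works. Otherwise, take nested finite partitions of each $\mathbb R^{d_k}$, indexed by $t$, that generate the Borel sets. Let $\mathbb E_t$ be conditional expectation under $\lambda$ given the level-$t$ product cells, and set

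$$g_t=\sum_{\theta\in\Theta}\big(\log\mathbb E_tL_\theta-\mathbb E_t\log L_\theta\big).$$

Each summand $g$ is nonnegative and takes finitely many values. It tends to zero $\lambda$-a.e. by martingale convergence. The arithmetic-geometric mean and Jensen inequalities give

$$2e^{\varepsilon g/2}\le(\mathbb E_tL_\theta)^\varepsilon+\mathbb E_tL_\theta^{-\varepsilon}.$$

By convexity, $\sup_t\int e^{2ag_t}d\lambda<\infty$ for $a=\varepsilon/(4H)$.

Let $\mathcal K$ be the set of probability densities $\varphi$ with $\int\varphi\log\varphi\,d\lambda\le\kappa(1+\bar E)$. It is convex, closed, and uniformly integrable, hence weakly compact in $L^1(\lambda)$ by the Dunford-Pettis theorem. For $\varphi\in\mathcal K$, Young's inequality gives

$$a\varphi g_t\le\varphi\log^+\varphi+e^{ag_t}.$$

The right side is uniformly integrable in $t$, so $\int\varphi g_t\,d\lambda\to0$.

The weakly open sets $\{\varphi:\int\varphi g_t\,d\lambda<\delta/2\}$ therefore cover $\mathcal K$, and those with $t\le t_0$ suffice for some $t_0$. Apply the minimax theorem to the compact convex set $\{(\int\varphi g_t\,d\lambda)_{t\le t_0}:\varphi\in\mathcal K\}$. It yields convex weights $w_t$ such that

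$$\sum_{t\le t_0}w_t\int\varphi g_t\,d\lambda\le\delta/2\quad\text{for all }\varphi\in\mathcal K.\tag{10}$$

If $D(Q\|P_\theta)\le\bar E$, then $\varphi=dQ/d\lambda$ lies in $\mathcal K$ by (3). Let $Q^{(t)}$ have density $\mathbb E_t\varphi$. Summing over level-$t$ cells and using data processing,

$$\begin{aligned}D(Q^{(t)}\|P_\theta)&=\sum_cQ(c)\log\frac{Q(c)}{P_\theta(c)}+\int\varphi\,\big(\log\mathbb E_tL_\theta-\mathbb E_t\log L_\theta\big)\,d\lambda\\&\le D(Q\|P_\theta)+\int\varphi g_t\,d\lambda.\end{aligned}$$

Use the level-$t_0$ partitions and define $T[Q]=\sum_tw_t[Q^{(t)}]$. This is linear in $[Q]$, and by (7) its $k$th marginal depends only on $M_k[Q]$. Since $\widetilde{T[Q]}=\sum_tw_tQ^{(t)}$, convexity of $D$ and (10) prove (9).

*Step 2 (rounding that respects marginals).* Choose a finite set $\mathcal D\subset\mathbb Z^{\mathcal C}$ containing the standard basis and a basis of each $\ker M_k$. Put

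$$\boldsymbol W=w\mathbb 1+\sum_{b\in\mathcal D}\boldsymbol V_b\,b,$$

where the $\boldsymbol V_b$ are independent and uniform on $[0,1]$, and the constant $w$ makes every entry at least one. Let $\boldsymbol R(q)$ be the vector $\lceil\nu q+\boldsymbol W\rceil$, normalized to sum to one. For fixed $\nu>0$ and $q\in\Delta$, its values lie in a finite set $\mathcal G$ of rational vectors.

As $\nu\to\infty$, $\boldsymbol R(q)\to q$ uniformly in $q$ and $\boldsymbol W$. The maps $q\mapsto D(\widetilde q\|P_\theta)$ are continuous on $\Delta$ because $\log L_\theta\in L^1(\lambda)$. Fix $\nu$ so large that rounding changes each of them by less than $\delta/2$.

For $b\in\mathcal D\cap\ker M_k$ and any $y$, the function $s\mapsto M_k\lceil y+sb\rceil$ has period one. Since $\boldsymbol V_b$ is uniform, shifting $y$ by a real multiple of $b$ leaves the law of $M_k\lceil y+\boldsymbol W\rceil$ unchanged. These vectors $b$ span $\ker M_k$, and $M_k$ preserves the sum of the entries. Hence *the law of $M_k\boldsymbol R(q)$ depends only on $M_kq$*.

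Since $\mathcal D$ contains the standard basis, the laws of $\boldsymbol R(q)$ and $\boldsymbol R(q')$ are also within $\nu\|q-q'\|_1$ in total variation.

*Step 3 (duality).* Introduce unknowns $F_{k,\theta}(m)$ for $m\in M_k\mathcal G$. For each $\theta\neq\theta'$ and each $r\in\mathcal G$ with $D(\widetilde r\|P_\theta)<E_{\theta\theta'}$, impose

$$\sum_{k=1}^N\big[F_{k,\theta}(M_kr)-F_{k,\theta'}(M_kr)\big]\ge1.\tag{11}$$

If this system is infeasible, Farkas' lemma gives nonnegative multipliers, not all zero, that cancel every unknown. They can be taken to be integers because the coefficients are integers. List each triple $(\theta,\theta',\widetilde r)$ as many times as its multiplier. Cancellation says that, for each $k$, the lists $(\theta_j,M_kr^j)_j$ and $(\theta'_j,M_kr^j)_j$ agree up to order. This proves (a).

If the system is feasible, set

$$\Phi_{k,\theta}(q)=\mathbb E\,F_{k,\theta}\big(M_k\boldsymbol R(Tq)\big).$$

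By Steps 1–2, this function is Lipschitz and depends only on $M_kq$. If $D(Q\|P_\theta)\le E_{\theta\theta'}-\delta$, every value $r$ of $\boldsymbol R(T[Q])$ has $D(\widetilde r\|P_\theta)<E_{\theta\theta'}$. Averaging (11) proves (b). ■

*Proof of Theorem 1:* Iterating (1) gives, up to a term that does not depend on $\theta$,

$$\log\boldsymbol\mu_{k,i}(\theta)=\sum_{\ell=1}^N\Big([A^i]_{\ell k}\log\mu_{\ell,0}(\theta)+\sum_{n=1}^i[A^{i-n+1}]_{\ell k}\,\boldsymbol u_{\ell,n}(\theta)\Big).\tag{12}$$

*Achievability.* Suppose that no balanced family is below $E$. For each integer $m\ge1$, Lemma 1(b) with $\delta=1/m$ gives functions $\Phi^m_{k,\theta}$ and partitions with $n_m$ product cells. Let $\boldsymbol q^m_i$ be the empirical cell distribution of the first $i$ joint samples, and set

$$\boldsymbol S^m_{k,i}(\theta)=i\,\Phi^m_{k,\theta}(\boldsymbol q^m_i),\qquad\boldsymbol S^m_{k,0}(\theta)=0.$$

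Agent $k$ can compute this from its own histogram $M_k\boldsymbol q^m_i$. Since $\|\boldsymbol q^m_i-\boldsymbol q^m_{i-1}\|_1\le2/i$, the increments in $i$ are bounded by a constant $\beta_m$.

Choose times $i_m$ with

$$i_{m+1}\ge2i_m,\qquad\sqrt{i_m}\ge\beta_m+\beta_{m+1}+n_m+n_{m+1}.$$

Put $\boldsymbol S_{k,i}=\boldsymbol S^1_{k,i}$ for $i\le i_1$. For $i_m<i\le i_{m+1}$, put

$$\boldsymbol S_{k,i}=(1-\tau_i)\boldsymbol S^m_{k,i}+\tau_i\boldsymbol S^{m+1}_{k,i},\qquad\tau_i=\frac{i-i_m}{i_{m+1}-i_m}.$$

On this interval, the increments of $\boldsymbol S_{k,i}(\theta)$ have magnitude at most

$$(\beta_m+\beta_{m+1})\Big(1+\frac{i_{m+1}}{i_{m+1}-i_m}\Big)\le3\sqrt i.$$

The local update is

$$\boldsymbol u_{k,i}(\theta)=\frac{\boldsymbol S_{k,i}(\theta)-\boldsymbol S_{k,i-1}(\theta)}{v_k}.\tag{13}$$

By (2) and (12), with a deterministic bound on the remainder,

$$\log\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta')}=\sum_{\ell=1}^N\big[\boldsymbol S_{\ell,i}(\theta)-\boldsymbol S_{\ell,i}(\theta')\big]+O(\sqrt i).\tag{14}$$

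For $q\in\Delta$, the law $Q=\sum_cq(c)P_\theta(\cdot|c)$ has $[Q]=q$ and $D(Q\|P_\theta)=D(q\|[P_\theta])$. By (8), the sum in (14) is thus at least $i$ unless $\boldsymbol q_i^m$ or $\boldsymbol q_i^{m+1}$ has divergence greater than $E_{\theta\theta'}-1/m$ from the corresponding $[P_\theta]$. The method of types [15] gives, for large $i$,

$$p_{k,i}(\theta,\theta')\le2(i+1)^{\sqrt i}\,e^{-i(E_{\theta\theta'}-1/m)}.$$

Since $m\to\infty$ with $i$, this proves (4).

*Converse.* Suppose that a balanced family is below $E$. Take $\delta>0$ smaller than all its gaps $E_{\theta_j\theta'_j}-D(Q^j\|P_{\theta_j})$. Lemma 1(b) would contradict (5), so we may replace the family by one as in Lemma 1(a).

Let $K$ be a common denominator of the vectors $r^j$. Write $r^j$ as the empirical distribution of a list of cells $c^j(1),\dots,c^j(K)$. By balance, there are permutations $\sigma_{\ell,j}$ of $\{1,\dots,K\}$ with

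$$c^j_\ell(t)=c_\ell^{\pi_\ell j}\big(\sigma_{\ell,j}(t)\big)\quad\text{for all }t.\tag{15}$$

Fix a local update, an agent $k$, and a time $i$. We couple $|J|\,K!$ data records of length $i$. The number of records does not depend on $i$.

Take mutually independent variables $\boldsymbol U_n$, uniform on $\{1,\dots,K\}$, and $\boldsymbol Y_{\ell,n}(c_\ell)\sim\lambda_\ell(\cdot|c_\ell)$, for all times $n\le i$, agents $\ell$, and local cells $c_\ell$ of positive measure. For $j\in J$ and a permutation $\omega$ of $\{1,\dots,K\}$, define the record $\boldsymbol x^{j,\omega}$ by

$$\boldsymbol x^{j,\omega}_{\ell,n}=\boldsymbol Y_{\ell,n}\Big(c^j_\ell\big(\omega(\boldsymbol U_n)\big)\Big).$$

By (7), this record has law $(Q^j)^{\otimes i}$. By (15), agent $\ell$ sees exactly the same history in the records $(j,\omega)$ and $(\pi_\ell j,\sigma_{\ell,j}\circ\omega)$. This correspondence is a bijection of the index set, and $\theta'_j=\theta_{\pi_\ell j}$.

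The $\ell$th summand in (12) depends only on $\theta$ and on the history of agent $\ell$. Its contributions to the following sum therefore cancel, so that for every realization

$$\sum_{j,\omega}\log\frac{\mu_{k,i}(\theta_j;\boldsymbol x^{j,\omega})}{\mu_{k,i}(\theta'_j;\boldsymbol x^{j,\omega})}=0.$$

Here $\mu_{k,i}(\cdot\,;x)$ is the belief produced by the record $x$. At least one term must be nonpositive. If $\mathcal B_{j,i}$ is the set of records on which $\mu_{k,i}(\theta'_j)\ge\mu_{k,i}(\theta_j)$, the union bound gives

$$\sum_{j\in J}(Q^j)^{\otimes i}(\mathcal B_{j,i})\ge\frac1{K!}.$$

For some $j$, the corresponding term is at least $1/(|J|K!)$ for infinitely many $i$. Apply the weak law of large numbers to $\log(dQ^j/dP_{\theta_j})$ under $Q^j$, and change measure. For every $\eta>0$, along these times,

$$p_{k,i}(\theta_j,\theta'_j)\ge\Big(\frac1{|J|K!}-o(1)\Big)\,e^{-i\,(D(Q^j\|P_{\theta_j})+\eta)}.$$

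For small $\eta$, this violates (4). Formula (6) follows by considering constant arrays. ■

Although balanced families may have any size, the proof decides achievability to within $\delta$ through the single finite system (11). If it is infeasible, $E$ is not achievable. If it is feasible, its solution gives, through (13) and without interpolation, an update with exponents at least $E_{\theta\theta'}-\delta$.

We now compare with the centralized posterior. Its pairwise exponents are the Chernoff informations

$$C_{\theta\theta'}=-\min_{0\le s\le1}\log\int L_\theta^{1-s}L_{\theta'}^s\,d\lambda,$$

and no test exceeds this value under both $\theta$ and $\theta'$ [15]. Let $z_{\theta\theta'}=\log(L_\theta/L_{\theta'})$. Call a function *additive* if it equals $\sum_kf_k(x_k)$ $\lambda$-a.e. for some real measurable functions $f_k$.

**Theorem 2 (Bayesian Optimality).** *Under Assumptions 1–2, the array $(C_{\theta\theta'})$ is achievable if, and only if, every $z_{\theta\theta'}$ is additive, that is, if and only if the joint likelihoods factor as*

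$$L_\theta(x)=h(x)\prod_{k=1}^Ne^{f_{k,\theta}(x_k)}\quad\lambda\text{-a.e.}\tag{16}$$

*If a given $z_{\theta\theta'}$ is not additive, there is an $\eta>0$ such that no local update, at any agent, achieves the exponent $C_{\theta\theta'}-\eta$ for both $p_{k,i}(\theta,\theta')$ and $p_{k,i}(\theta',\theta)$.*

*Proof:* We first show that if $z=z_{\theta\theta'}$ is an a.e. limit of additive functions, then it is additive, with components that are integrable under every $Q$ with $D(Q\|\lambda)<\infty$. For finitely supported $\lambda$, this holds because the additive functions form a finite-dimensional space. For product $\lambda$, additive functions satisfy

$$z(x)=\sum_kz(x_k,y_{-k})-(N-1)z(y)\quad\text{for }\lambda\otimes\lambda\text{-a.e. }(x,y).$$

The identity passes to a.e. limits, since each argument has law $\lambda$. Integrating over $y$ gives

$$z=\sum_k\mathbb E_\lambda[z\,|\,x_k]-(N-1)\mathbb E_\lambda z.$$

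By Assumption 2, $e^{\varepsilon|z|/2}$ is $\lambda$-integrable. The components inherit this property by Jensen's inequality, and their $Q$-integrability follows from the Donsker-Varadhan inequality.

*Sufficiency.* Fix a reference hypothesis $\theta^\circ$ and write $z_{\theta\theta^\circ}=\sum_kf_{k,\theta}$ with such components. Suppose that a balanced family is below $(C_{\theta\theta'})$. By (3), we may apply (5) to $\Phi_{k,\theta}(Q_k)=\mathbb E_{Q_k}f_{k,\theta}$. Hence some member $(\theta,\theta',Q)$ has $\mathbb E_Qz_{\theta\theta'}\le0$. For the minimizing $s$,

$$D(Q\|P_\theta)\ge-s\,\mathbb E_Qz_{\theta\theta'}-\log\mathbb E_{P_\theta}e^{-sz_{\theta\theta'}}\ge C_{\theta\theta'}.$$

This is a contradiction, so Theorem 1 gives achievability.

*Necessity.* Suppose that $z=z_{\theta\theta'}$ is not additive, and write $C=C_{\theta\theta'}$. The two laws are distinct and mutually absolutely continuous, so the minimizing $s$ lies in $(0,1)$. Under the probability measure

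$$dP^*=e^CL_\theta^{1-s}L_{\theta'}^s\,d\lambda,$$

the function $z$ is therefore integrable with mean zero.

Since $P^*$ is equivalent to $\lambda$, the first paragraph shows that $z$ is outside the $L^1(P^*)$-closure of the bounded additive functions. By the Hahn-Banach theorem, some bounded $\phi$ is $P^*$-orthogonal to all those functions and has $\mathbb E_{P^*}[\phi z]=1$.

For small $t>0$, the measures $dQ^\pm=(1\pm t\phi)\,dP^*$ are probability laws with the same marginals. They satisfy $\mathbb E_{Q^\pm}z=\pm t$ and $D(Q^\pm\|P^*)=O(t^2)$. Using

$$\log\frac{dP^*}{dP_\theta}=C-sz,\qquad\log\frac{dP^*}{dP_{\theta'}}=C+(1-s)z,$$

we obtain

$$D(Q^+\|P_\theta)=C-st+O(t^2),\qquad D(Q^-\|P_{\theta'})=C-(1-s)t+O(t^2).$$

Both are smaller than $C-\eta$ for suitable $t,\eta>0$. The triples $(\theta,\theta',Q^+)$ and $(\theta',\theta,Q^-)$ form a balanced family. Apply Theorem 1 to the array with $C-\eta$ in these two positions and zero elsewhere. ■

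Condition (16) allows arbitrarily strong dependence, provided that it is carried by a factor $h$ common to all hypotheses.

If the $f_{k,\theta}$ have everywhere finite moment generating functions under each hypothesis, the memoryless update $\boldsymbol u_{k,i}(\theta)=f_{k,\theta}(\boldsymbol\xi_{k,i})/v_k$ already suffices, by the argument of [1]. Indeed, the function

$$\Lambda(t)=\log\mathbb E_{P_\theta}\exp\Big\{\sum_\ell t_\ell(f_{\ell,\theta'}-f_{\ell,\theta})\Big\}$$

is then continuous on $\mathbb R^N$. Markov's inequality and (12) give, for the minimizing $s$,

$$\log p_{k,i}(\theta,\theta')\le O(1)+\sum_{n=1}^i\Lambda\big((s[A^n]_{\ell k}/v_\ell)_\ell\big)=-iC_{\theta\theta'}+o(i).$$

This computation uses only (16), so it also applies to duplicated continuous data. Taking $f_{k,\theta}$ to be the marginal log-likelihood divided by the size of the cluster of agent $k$ recovers both choices of weights in [1]. Independent data and perfectly correlated clusters are thus two instances of the same factorization.

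## IV. Illustrative Examples

### A. Correlated Gaussian Data

Let $P_\theta$ be Gaussian with nonsingular covariance $\Sigma_\theta$. The log-likelihood ratios are quadratic. By Theorem 2, all the pairwise Bayesian exponents are achievable exactly when the blocks of $\Sigma_\theta^{-1}$ linking different agents do not depend on $\theta$. The means and the diagonal blocks are unrestricted.

Tempering can fall far short even when this condition holds. Take two agents with unit variances, correlation $\rho$, and mean vector $(0,0)$ or $(d,0)$. The marginal likelihood of agent 2 is uninformative, so NB² uses only the data of agent 1. Its worst-case exponent is at most $d^2/8$ for any weights, whereas $\mathscr E^\star=d^2/(8(1-\rho^2))$.

### B. Two Hypotheses

When $\Theta=\{1,2\}$, each $\pi_k$ exchanges the members having $\theta_j=1$ with those having $\theta_j=2$. Averaging the laws within each group gives two laws with equal marginals. By convexity of $D$, (6) becomes

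$$\mathscr E^\star=\inf_{Q_k=Q'_k\ \forall k}\ \max\{D(Q\|P_1),\,D(Q'\|P_2)\}.$$

For two agents and positive mass functions, this is the known zero-rate exponent [9], [12], and (16) is the equality of the interaction parameters used in [10].

### C. A Cycle of Hypotheses

Let $N\ge2$ and $\Theta=\mathbb Z_H$ with $H\ge3$. Each agent observes a symbol in $\mathbb Z_H\cup\{\circ\}$. Let $x^{\theta,k}$ be the outcome in which agent $k$ sees $\theta$ and all others see $\circ$. Let $y^\theta$ be the outcome in which all agents see $\theta$.

Let $P^0_\theta$ put mass $1/(2N)$ on each $x^{\theta,k}$ and mass $1/2$ on $y^{\theta-1}$. With $\lambda$ uniform and $0<\eta<1$, set

$$P_\theta=(1-\eta)P^0_\theta+\eta\lambda.$$

**Proposition 1 (Multiple Hypotheses and Memory).** *In this model:*

*(i) $\mathscr E^\star\to\log(2N)$ as $\eta\to0$.*

*(ii) For every proper subset of $\Theta$ with at least two elements, the corresponding optimal exponent tends to infinity as $\eta\to0$.*

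*(iii) Every memoryless update, even a time-varying one, has worst-case exponent at most $\log(2/(1-\eta))$.*

*Proof:* Consider the triples $(\theta,\theta+1,\delta_{x^{\theta,k}})$ for all $\theta,k$, and $(\theta+1,\theta,\delta_{y^\theta})$ for all $\theta$, where $\delta_x$ is a point mass. For a given agent, the two triples in which it sees $\theta$ cancel. Those in which it sees $\circ$ form $N-1$ complete cycles through $\mathbb Z_H$. The family is therefore balanced, and $\mathscr E^\star\le\log(2N/(1-\eta))$.

The lower bounds use the following observation. Fix $E_0\ge0$. Suppose that continuous functions $\Phi_\theta$ satisfy

$$\sum_k\Phi_\theta(Q_k)>\sum_k\Phi_{\theta'}(Q_k)\quad\text{whenever }\theta'\ne\theta\text{ and }D(Q\|P^0_\theta)\le E_0.\tag{17}$$

By compactness and joint lower semicontinuity of $D$, the same holds with $P_\theta$ in place of $P^0_\theta$ for small $\eta$. Identity (5) and Theorem 1 then give $\mathscr E^\star\ge E_0$.

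For (i), let $E_0<\log(2N)$. A law $Q$ as in (17) has masses $\alpha_k$ on $x^{\theta,k}$ and $\alpha_0$ on $y^{\theta-1}$. It cannot have $\alpha_k=1$ for $k\ge1$. By compactness, there is a $\rho\in(0,1)$ with $\alpha_k<\rho$ for all such $Q$ and $k\ge1$. For a marginal $m$, define

$$\Phi_\theta(m)=m(\theta-1)\big(m(\theta-1)-\rho\big)-N\,m\big(\mathbb Z_H\setminus\{\theta-1,\theta\}\big).$$

The total score of $\theta$ exceeds that of $\theta+1$ by

$$N\alpha_0(\alpha_0-\rho+N)+\sum_{k\ge1}\alpha_k(\rho-\alpha_k)>0.$$

It exceeds every other total score by at least $N[(1-\alpha_0)^2+\alpha_0(1-\rho)]>0$. Thus (17) holds.

For (ii), we may assume by symmetry that the subset lies in $\{1,\dots,H-1\}$. Take

$$\Phi_\theta(m)=-\theta\,m(\circ)+\tfrac12m(\theta-1)-NH\,m\big(\mathbb Z_H\setminus\{\theta-1,\theta\}\big).$$

At $x^{\theta,k}$, hypothesis $\theta$ has total score $-(N-1)\theta$. The score of $\theta+1$, if present, is lower by $N-3/2$, and all other scores are at most $-NH$. At $y^{\theta-1}$, only $\theta$ has a positive score. By linearity, (17) holds for every $E_0$.

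For (iii), fix an agent and a time $i$. Let $\Gamma_\theta$ be the log-belief ratio of $\theta$ to $\theta+1$, viewed as a function of the data record. By (12), it is a constant plus terms that each depend on one symbol of one agent.

Let $o$ be the record containing only $\circ$, and let $\bar y^\theta$ repeat $y^\theta$. Index the agents by $\mathbb Z_N$, and for $w\in\mathbb Z_N^i$ let $\bar x^{\theta,w}=(x^{\theta,w_n})_{n\le i}$. Counting the symbols seen at each position gives

$$\sum_{r\in\mathbb Z_N}\Gamma_\theta(\bar x^{\theta,w+r\mathbb 1})=\Gamma_\theta(\bar y^\theta)+(N-1)\Gamma_\theta(o).$$

Since $\sum_\theta\Gamma_\theta(o)=0$, some $\theta$ has $\Gamma_\theta(o)\le0$. If $\Gamma_\theta(\bar y^\theta)\ge0$, the error probability under $\theta+1$ is at least $((1-\eta)/2)^i$. Otherwise, at least $N^{i-1}$ sequences $w$ have $\Gamma_\theta(\bar x^{\theta,w})<0$, and the error probability under $\theta$ is at least $N^{-1}((1-\eta)/2)^i$. This holds for every $i$, which proves (iii). ■

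As $\eta\to0$, memory therefore improves the exponent by a factor of at least $\log_2(2N)$ over all memoryless updates, including every NB² strategy.

## V. Conclusion

Under geometric pooling, balanced families determine exactly which exponents local updates can achieve with dependent data. Every achievable array is attained by an update based on local histograms. The Bayesian exponents are all attainable precisely when the joint likelihoods factor as in (16).

Some questions remain open. The converse does not cover singular continuous joint laws outside Assumption 2, and the system (11) can be very large, so efficient design methods are needed. The design also uses the joint models offline, and it would be useful to quantify the loss when they must be estimated.

## References

[1] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," in *Proc. EUSIPCO*, 2023.

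[2] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

[3] V. Matta, V. Bordignon, and A. H. Sayed, *Social Learning: Opinion Formation and Decision-Making over Graphs*, Now Publishers, 2025.

[4] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024. Presented in part at the 2020 IEEE Information Theory Workshop.

[5] P. Hu, M. Kayaalp, and A. H. Sayed, "Optimal combination policies for error exponent maximization in social learning," in *Proc. IEEE ICASSP*, 2025.

[6] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[7] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

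[8] D. Bajović, D. Jakovetić, J. Xavier, B. Sinopoli, and J. M. F. Moura, "Distributed detection over time varying networks: Large deviations analysis," arXiv:1010.5163, 2010.

[9] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[10] S. Amari and T. S. Han, "Statistical inference under multiterminal rate restrictions: A differential geometric approach," *IEEE Trans. Inf. Theory*, vol. 35, no. 2, 1989.

[11] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

[12] S. Watanabe, "Neyman-Pearson test for zero-rate multiterminal hypothesis testing," arXiv:1611.08175, 2016.

[13] D. Scott, "Measurement structures and linear inequalities," *J. Math. Psychology*, vol. 1, 1964.

[14] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, no. 4, 1964.

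[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, Springer, 1998.
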